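\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ks}{{k^\star}}
\newcommand{\kb}{{\bar k}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tPsi}{\widetilde\Psi}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Below the Generative Leap Threshold: The Sample--Time Trade-off for Learning Gaussian Multi-Index Models}
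\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damian, Lee and Bruna showed that the index space of a Gaussian multi-index model with generative leap exponent $\ks$ can be estimated to accuracy $\epsilon$ from $O(d^{\ks/2}/\epsilon+d/\epsilon^2)$ samples. We go below this threshold. For every model with $\ks\ge2$ and every level $1\le \ell\le d$, we show that
\[
n=O\big(d^{\ks/2}/\ell^{\,\ks/2-1}+d/\epsilon^2\big)
\]
samples suffice, in time $n\,(ed/\ell)^{O(\ell)}$. The sample bound has no logarithmic factors, and the algorithm knows nothing about the model except an upper bound on $\ks$. Thus, when $\ks\ge3$, an arbitrarily small constant multiple of $d^{\ks/2}$ samples gives the parametric error $O(\sqrt{d/n})$ in polynomial time, and larger levels lead all the way down to $n=O(d)$. A lower bound for polynomials of degree $\ell$ follows the same curve. The estimator is a high-order U-statistic built from Kikuchi matrices. Its analysis uses only second moments of the data and requires no trace combinatorics.
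\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper is about the following statistical model.

\begin{definition}
Let $\sP$ be a law on $\R^r\times\R$ with first marginal $\gamma_r=N(0,I_r)$, and let $W^\star\in\R^{d\times r}$ have orthonormal columns. A pair $(X,Y)$ follows the \emph{Gaussian multi-index model} $(\sP,W^\star)$ if $X\sim\gamma_d$, the pair $(Z,Y)$ with $Z=(W^\star)^\top X$ has law $\sP$, and $Y$ is conditionally independent of $X$ given $Z$.
\end{definition}

The goal is to estimate the \emph{index space} $U^\star=\spn W^\star$ from $n$ independent samples, with $\sP$ fixed and unknown and $d$ large. To make $U^\star$ identifiable, we assume throughout that there is no proper subspace $S\subsetneq\R^r$ for which the projection $Z_{S^\perp}$ is independent of $(Y,Z_S)$.

Damian, Lee and Bruna \cite{DLB25} attached to $\sP$ an integer $\ks$, the generative leap exponent. Their main theorem gives a polynomial-time estimator with error $\epsilon$ once
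\begin{equation}\label{eq:dlb}
n\ \ge\ C(\sP)\big[d^{\ks/2}/\epsilon+d/\epsilon^2\big].
\end{equation}
They also showed that polynomials of degree $O(\log^2 d)$ cannot lower the exponent $\ks/2$. On the other hand, the unknown subspace has only $O(d)$ parameters. For $\ks\ge3$ this leaves a wide range of sample sizes, and we ask: \emph{is there a critical ratio $n/d^{\ks/2}$ below which efficient recovery stops, and how much computation suffices when $d\lesssim n\ll d^{\ks/2}$?}

Our main result (Theorem~\ref{thm:main}) is a family of algorithms indexed by a level $\ell\in\{1,\dots,d\}$. Level $\ell$ runs in time $n(ed/\ell)^{O(\ell)}$ and has error $\epsilon$ once
\begin{equation}\label{eq:ours}
n\ \ge\ C(\sP)\Big[d\,(d/\ell)^{(\ks/2-1)_+}+d/\epsilon^2\Big],
\end{equation}
with a constant that does not depend on $\ell$. For $\ks\ge3$ this improves on \eqref{eq:dlb} in the following ways.
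\begin{itemize}
\item \emph{No critical ratio.} For every $\alpha>0$, recovery from $\alpha d^{\ks/2}$ samples is possible in polynomial time.
\item \emph{Smaller exponents.} For $0<\beta\le1$, $O(d^{1+(1-\beta)(\ks/2-1)})$ samples suffice in time $\exp(O(d^\beta\log d))$.
\item \emph{Accuracy.} The leading term no longer depends on $\epsilon$. At $n\asymp d^{\ks/2}$ the bound \eqref{eq:dlb} gives constant error, while \eqref{eq:ours} gives error $O(d^{1/2-\ks/4})$.
\end{itemize}
The algorithm is not told $r$, nor the sizes and dimensions of the leaps. In the other direction, polynomials of degree $\ell$ fail below a constant multiple of the first term of \eqref{eq:ours} (Theorem~\ref{thm:lower}), and the second term cannot be improved in general (Proposition~\ref{prop:fano}).

\paragraph{Related Works}
For single-index models ($r=1$), the generative exponent and the bound $O(d^{\ks/2}+d/\epsilon^2)$ are due to \cite{DPLB24}, who also treat exhaustive search with nearly linear sample size. Subspace conditioning algorithms for $r>1$ with $d^{O(\ks)}$ samples appear in \cite{DIKZ25,DIKR25}. The closest work after \cite{DLB25} is that of Latourelle-Vigeant and Misiakiewicz \cite{LM26}, which builds on \cite{JKMS25}. They extend the theory to spherically symmetric inputs, obtain faster unfolding algorithms, and trade samples against time by varying the harmonic degree. For Gaussian models these estimators use at least order $d^{\ks/2}$ samples. To our knowledge, the first two conclusions above are new even for $r=1$.

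\paragraph{Tensor PCA.}
A trade-off of the shape \eqref{eq:ours} is familiar for a spike in a Gaussian tensor. It was obtained up to logarithms by sum-of-squares \cite{BGL17,RRS17} and by the Kikuchi hierarchy \cite{WEM19,Has20}. We use Hastings' version of that hierarchy, which acts on symmetric tensors, and his idea of rounding through a one-particle density matrix. The logarithms were removed by Li \cite{Li25}, who counts weighted hypergraphs, and by Kothari and Xu \cite{KX26}, who use the trace method; see \cite{BKN26} for a wider range of levels. Schmidhuber and Hastings \cite{SH26} proved the log-free trade-off for sparse $k$XOR, and they describe an earlier color-coding algorithm of Mao for small levels.

These results concern independent tensor entries or independent sparse clauses. Our noise is a sum of far fewer than $d^k$ dense Hermite tensors, and below $d^{k/2}$ samples a single summand can outweigh the signal (Section~\ref{sec:upper}). We therefore never multiply a sample by itself. This is the principle of self-avoiding walk estimators evaluated by color coding \cite{AYZ95,HS17}, which \cite{DHS20} used to handle heavy-tailed independent entries. The new ingredient is the analysis: a leave-one-out inequality for Kikuchi matrices (Lemma~\ref{lem:noise}) and a stopping argument. It needs only a covariance bound, and it covers even and odd orders, signals of any fixed rank, and all $\ell\le d$.

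\paragraph{Notation}
$\|\cdot\|$ is the Euclidean or Frobenius norm, $\Pi_S$ is the orthogonal projection onto $S$, and $\mathsf d(S,S')=\|\Pi_S-\Pi_{S'}\|_\op$. We write $\mathcal S(s,d)$ for the set of $d\times s$ matrices with orthonormal columns. $\Sym^m$ is the space of symmetric tensors in $(\R^d)^{\otimes m}$, and $\Sym$ is the orthogonal projection onto it. $B[v]$ is the contraction of the leading slot of $B$ with $v$, and $B[v_1,\dots,v_j]$ is the iterated contraction. For a random tensor, $\Cov\xi\preceq\sigma^2I$ means $\Var\langle\xi,B\rangle\le\sigma^2\|B\|^2$ for all $B$. The Hermite tensors $\h_k$ are normalized so that, for $X\sim\gamma_d$,
\begin{equation}\label{eq:hermite}
\E\langle\h_k(X),B\rangle^2=\|\Sym B\|^2,\qquad \E[\h_k(X)\mid\Pi_SX]=\Pi_S^{\otimes k}\h_k(X).
\end{equation}
Running times count real arithmetic operations, with Gaussian sampling, elementary functions and eigendecompositions treated as exact.

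\paragraph{Paper outline.}
Section~\ref{sec:leap} reduces the problem to a family of low-rank moment tensors. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:upper} presents the estimator and the main theorem, and Section~\ref{sec:cases} gives two applications. All proofs are in the appendices.

\section{The Leap Decomposition}\label{sec:leap}

\paragraph{Preliminaries: The Generative Leap Exponent}
The following definitions are from \cite{DLB25}. For a subspace $S\subsetneq\R^r$ let
\[
\zeta_{k,S}=\E\big[\Pi_{S^\perp}^{\otimes k}\h_k(Z)\,\big|\,Y,Z_S\big],\qquad k(S)=\min\{k\ge1:\zeta_{k,S}\neq0\}.
\]
The number $k(S)$ is finite by identifiability, because a Gaussian law is determined by its moments. Put $S_0=\{0\}$ and $S_{i+1}=S_i\oplus R_i$, where $R_i\subseteq S_i^\perp$ is the smallest subspace such that $\zeta_{k(S_i),S_i}\in R_i^{\otimes k(S_i)}$ almost surely. This flag reaches $\R^r$ in at most $r$ steps, and $\ks$ is the largest of the numbers $k(S_i)$.

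\paragraph{One Direction at a Time}
Our algorithm finds single directions and need not follow the flag. The next lemma shows that this costs nothing. It is close to the variational formula of \cite{DLB25}, and a maximum over subspaces serves as the definition of leap complexity in \cite{LM26}.

\begin{lemma}\label{lem:max}
Every subspace $S\subsetneq\R^r$ has $k(S)\le\ks$.
\end{lemma}

For each $s\ge0$, fix an enumeration $g_{s,1},g_{s,2},\dots$ of the functions
\[
\frac{\cos\langle\omega,\cdot\rangle}{1+\|\omega\|},\qquad\frac{\sin\langle\omega,\cdot\rangle}{1+\|\omega\|},\qquad\omega\in\mathbb Q^{1+s},
\]
in order of the bit length of $\omega$. They are $1$-Lipschitz and bounded by $1$. (Fourier label transformations are also used in \cite{DPLB24,DLB25}.) For such a function $g$ and a frame $V\in\mathcal S(s,d)$ of directions already found, define
\[
\xi_{V,k,g}=g(Y,V^\top X)\,(I-VV^\top)^{\otimes k}\h_k(X),\qquad T_{V,k,g}=\E\,\xi_{V,k,g}.
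\]

\begin{definition}[Admissible tensor]
A random tensor $\xi\in(\R^d)^{\otimes k}$ is \emph{$r$-admissible} if $\Cov\xi\preceq I$ and its mean $T$ is symmetric, has $\|T\|\le1$, and lies in $U^{\otimes k}$ for a subspace $U$ of dimension at most $r$.
\end{definition}

If $\xi$ is $r$-admissible, so is $\xi[v]$ for every fixed unit vector $v$.

\begin{lemma}[Moment tensors]\label{lem:moment}
The tensor $\xi_{V,k,g}$ is $r$-admissible with $U=(I-VV^\top)U^\star$. Moreover, for $V,V'\in\mathcal S(s,d)$,
\[
\|T_{V,k,g}-T_{V',k,g}\|\le(2k+1)\|V-V'\|.
\]
\end{lemma}

\begin{proposition}[Uniform signal]\label{prop:signal}
There are $J_0<\infty$ and $\lambda_0>0$, depending only on $\sP$, with the following property. If $s<r$ and $V\in\mathcal S(s,d)$ has its columns in $U^\star$, then $\|T_{V,k,g_{s,j}}\|\ge\lambda_0$ for some $1\le k\le\ks$ and $j\le J_0$.
\end{proposition}

These statements are proved in Appendix~\ref{app:leap}.

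\section{Lower Bounds for Polynomials of Every Degree}\label{sec:lower}

We use the testing problem of \cite{DLB25}. Choose $S$ with $k(S)=\ks$ and reveal the corresponding directions. The label becomes $\bar y=(Y,Z_S)$, and the remaining input is $\bar x\in\R^{d'}$, where $d'=d-\dim S$. We observe $n$ pairs $(\bar x_i,\bar y_i)$ from one of two distributions.
\begin{itemize}
\item $\mathbb H_1$: a uniformly random frame $W\in\mathcal S(r-\dim S,d')$ is drawn once. Given $W$, the pairs are i.i.d., $(W^\top\bar x,\bar y)$ has the law of $(Z_{S^\perp},(Y,Z_S))$, and the rest of $\bar x$ is an independent standard Gaussian.
\item $\mathbb H_0$: the pairs are i.i.d.\ with the same marginals, and $\bar x$ is independent of $\bar y$.
\end{itemize}
Let $\mathrm{Adv}_D=\sup_f\E_1f/\sqrt{\E_0f^2}$, where $f$ ranges over polynomials of degree at most $D$ in the inputs whose coefficients are square-integrable functions of the labels. This is the norm of the low-degree likelihood ratio.

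\begin{theorem}[Low-degree lower bound]\label{thm:lower}
Let $\ks\ge2$, $d\ge2r$ and $0<\delta\le(16r^2)^{-\ks}$. If $1\le D\le\delta d$ and $n\le\delta\,d\,(d/D)^{\ks/2-1}$, then $\mathrm{Adv}_D^2\le1+2(8r^2)^{\ks}\delta$.
\end{theorem}

The computation is that of \cite{DPLB24,DLB25}; we only carry the dependence on $D$ up to $D\asymp d$. Degree $D$ is customarily read as a proxy for time $\exp(\tilde\Theta(D))$ \cite{KWB19}, and it is in this sense that Theorem~\ref{thm:lower} matches \eqref{eq:ours}. It is not a lower bound on running time, and our level-$\ell$ estimator is not itself a polynomial of degree $O(\ell)$.

\begin{proposition}[The accuracy term]\label{prop:fano}
For each $k\ge1$ there are a model with $r=1$, $\ks=k$ and a constant $c>0$ such that, for large $d$ and $\epsilon\le1/14$, any estimator that has error at most $\epsilon$ with probability $2/3$ for every $W^\star$ needs $n\ge cd/\epsilon^2$.
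\end{proposition}

Both proofs are in Appendix~\ref{app:lower}.

\section{Upper Bound via a Kikuchi U-Statistic}\label{sec:upper}

Fix integers $\ell$ and $p$ with
\begin{equation}\label{eq:params}
1\le\ell\le d,\qquad \ell\log(ed/\ell)\le p\le d,
\end{equation}
and write $N_k=d\,(d/\ell)^{(k/2-1)_+}$. The function $\ell\log(ed/\ell)$ increases from $\log(ed)$ to $d$. Hence such a $p$ always exists, and $d\le e^p$.

We first solve a basic problem. Given copies of an $r$-admissible tensor $\xi$ of order $k\ge2$ with mean $T\ne0$, find a unit vector $v$ with $\|T[v]\|\gtrsim\|T\|$.

Let $q=\lfloor k/2\rfloor$ and $F=\Sym^{q+\ell-1}$. Let $F'=F$ if $k$ is even and $F'=\R^d\otimes F$ if $k$ is odd. For a tensor $B$ of order $k$, let $\Mat(B)$ be its $d^{k-q}\times d^q$ unfolding. The \emph{Kikuchi matrix} of $B$ is
\[
\cK(B)=\Pi_{F'}\big(\Mat(B)\otimes I_d^{\otimes(\ell-1)}\big)\big|_F\ :\ F\to F'.
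\]
For $\ell=1$ this is essentially the balanced unfolding. For larger $\ell$, the symmetrization shrinks generic tensors but preserves powers of a unit vector $u$:
\begin{equation}\label{eq:power}
\big\langle u^{\otimes(k-q+\ell-1)},\ \cK(B)\,u^{\otimes(q+\ell-1)}\big\rangle=\langle B,u^{\otimes k}\rangle .
\end{equation}

In tensor PCA one would now take a top singular vector of $\cK(\frac1n\sum_i\xi_i)$. Identity \eqref{eq:power} indicates why that is the wrong estimator here. In the direction $u=x_i/\|x_i\|$, the summand $\frac1n g(y_i)\h_k(x_i)$ has size about $d^{k/2}/n$. When $n\ll d^{k/2}$, each sample therefore plants a spike larger than $T$, and raising $\ell$ does not shrink it. To keep these spikes from being amplified, we use a matrix power in which no sample occurs twice.

Split the data into $2p$ blocks of size $m=\lfloor n/2p\rfloor$ and set
\begin{equation}\label{eq:blocks}
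B_j=\frac1m\sum_{i\in\text{block }j}\xi_i+\frac1{\sqrt m}\,G_j,\qquad j=1,\dots,2p.
\end{equation}
Here the $G_j$ are tensors of independent standard Gaussians, added to ensure anti-concentration. For $A\subseteq[2p]$, define $\Psi_\emptyset=I_F$ and
\begin{equation}\label{eq:rec}
\Psi_A=\frac1{|A|}\sum_{j\in A}\cK(B_j)\,\Psi_{A\setminus j}\quad(|A|\text{ odd}),\qquad
\Psi_A=\frac1{|A|}\sum_{j\in A}\cK(B_j)^\top\Psi_{A\setminus j}\quad(|A|\text{ even}).
\end{equation}
Thus $\Psi_{[2p]}$ is an alternating product averaged over all $(2p)!$ orders of the blocks. Its mean is $(K^\top K)^p$, where $K=\cK(T)$. A single order would lose a factor $p$ in the sample size. The next lemma shows that averaging wins this factor back.

\begin{lemma}[Leave-one-out bound]\label{lem:noise}
Let $\omega_1,\dots,\omega_t$ be independent, with $t\le2d$. Let $\Xi_j=\Xi_j(\omega_j)$ be centered tensors of order $k$ with $\Cov\Xi_j\preceq\sigma^2I$. Let $\Phi_j$ and $\Phi'_j$ be square-integrable matrices, with columns in $F$ and $F'$ respectively, that are functions of $(\omega_i)_{i\ne j}$. With $\Delta=2d/\ell$,
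\begin{align*}
\E\Big\|\sum_j\cK(\Xi_j)\Phi_j\Big\|^2&\le3\sigma^2d\,\Delta^{k-q-1}\sum_j\E\|\Phi_j\|^2,\\
\E\Big\|\sum_j\cK(\Xi_j)^\top\Phi'_j\Big\|^2&\le3\sigma^2d\,\Delta^{q-1}\sum_j\E\|\Phi'_j\|^2.
\end{align*}
\end{lemma}

The geometric mean of the two factors is of order $\sigma^2N_k$, which is the origin of our sample size. The matrices $\Phi_j$ may depend on the other blocks in an arbitrary way, so the lemma also applies to a stopped version of \eqref{eq:rec}. It shows that $\Psi_{[2p]}$ is tiny unless some intermediate $\Psi_A$ is aligned with the signal. Anti-concentration shows that $\Psi_{[2p]}$ is not tiny. We do not know which $\Psi_A$ is aligned, so we round all of them.

\begin{algorithm}[t]
\small
\KwIn{tensors $\xi_1,\dots,\xi_n$ of order $k\ge2$; parameters $\ell,p$}
Form $B_1,\dots,B_{2p}$ by \eqref{eq:blocks} and all $\Psi_A$ by \eqref{eq:rec}\;
\For{$A\subseteq[2p]$ of even size}{
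$M_A\gets\Psi_A$ reshaped to $d$ rows, indexed by the leading slot of its columns\;
compute an orthonormal eigenbasis of $M_AM_A^\top\in\R^{d\times d}$\;}
\KwOut{the list of all these eigenvectors}
\caption{A Single Contraction}\label{alg:one}
\end{algorithm}

\begin{theorem}[A single contraction]\label{thm:one}
For $k\ge2$ and $r\ge1$ there are constants $C_1(k,r)$ and $c_1(k,r)>0$ such that the following holds for all $\ell,p$ satisfying \eqref{eq:params}. Let $\xi$ be $r$-admissible of order $k$ with mean $T\neq0$. Given $n\ge C_1N_k/\|T\|^2$ independent copies of $\xi$, Algorithm~\ref{alg:one} outputs at most $4^pd$ unit vectors in time $n\,e^{O(kp)}$. With probability at least $1-2e^{-p}$, one of them satisfies $\|T[v]\|\ge c_1\|T\|$.
\end{theorem}

\subsection{Iterating over Contractions and Leaps}

A vector $v$ from Theorem~\ref{thm:one} need not be a useful start for power iteration. For example, if $T=\Sym(e_1\otimes e_2\otimes e_3)$ and $v=e_1$, then $T[v,v]=0$. We instead apply the theorem again to $\xi[v]$, whose order is lower. After $k-1$ steps we have a list of tuples, one of which makes the vector $T[v_1,\dots,v_{k-1}]$ large. For \emph{every} tuple this vector lies exactly in $U$, so it suffices to estimate all of them and keep the longest. This is a mean estimation problem in $\R^d$, and it is the only place where the accuracy enters. We use the following case of Hopkins' theorem \cite{Hop20}, an efficient version of \cite{LM19}.

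\begin{fact}\label{fact:mean}
There are an absolute constant $C_0\ge2$ and an algorithm $\mathtt{Mean}_t$ with the following property. Let $t\ge d$ and $n\ge C_0t$. Given $n$ independent copies of a random vector in $\R^d$ with mean $w$ and covariance $\preceq I$, it runs in time $O(nd)+t^{O(1)}$ and returns $\hat w$ such that $\|\hat w-w\|\le C_0\sqrt{t/n}$ with probability at least $1-e^{-t}$.
\end{fact}

As in \cite{DLB25}, each direction found is appended to the label before the search continues.

\begin{algorithm}[t]
\small
\KwIn{samples $(x_i,y_i)_{i\le n}$; order bound $\kb$; parameters $\ell,p$}
$V\gets$ the empty frame\;
\For{$s=0,1,2,\dots$}{
$n_s\gets\lfloor n/(2^{s+1}\kb)\rfloor$; \textbf{if} $n_s<5C_0\kb d$ \textbf{then return} $\spn V$\;
take unused batches $\mathcal D_1,\dots,\mathcal D_\kb$ of $n_s$ samples each\;
\For{$1\le k\le\kb$ and $g\in\{g_{s,1},\dots,g_{s,d}\}$}{
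$\mathcal L\gets\{\text{the empty tuple}\}$\;
\For{$i=1,\dots,k-1$}{replace each $\mathbf v\in\mathcal L$ by all $(\mathbf v,v)$, where $v$ ranges over the output of Algorithm~\ref{alg:one} on the copies of $\xi_{V,k,g}[\mathbf v]$ from $\mathcal D_i$\;}
for each $\mathbf v\in\mathcal L$, record the candidate $(I-VV^\top)\,\mathtt{Mean}_{5\kb d}(\text{copies of }\xi_{V,k,g}[\mathbf v]\text{ from }\mathcal D_\kb)$\;}
$\hat w\gets$ the longest candidate of this round\;
\textbf{if} $\|\hat w\|\le(d/n)^{1/4}$ \textbf{then return} $\spn V$ \textbf{else} append $\hat w/\|\hat w\|$ to $V$\;}
\caption{Recovering the Index Space}\label{alg:main}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $\sP$ be any multi-index model and let $\kb\ge\ks$. There is a constant $C=C(\sP,\kb)$ such that the following holds for all $d$ and all $\ell,p$ satisfying \eqref{eq:params}. If
\[
n\ \ge\ C\,d\,(d/\ell)^{(\ks/2-1)_+},
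\]
then with probability at least $1-Ce^{-p}$ the output $\hat U$ of Algorithm~\ref{alg:main} has dimension $r$ and satisfies
\[
\mathsf d(\hat U,U^\star)\le C\sqrt{d/n}.
\]
The running time is $n\,e^{O_\kb(p)}$. For $p=\lceil\ell\log(ed/\ell)\rceil$ this is $n\,(ed/\ell)^{O_\kb(\ell)}$.
\end{theorem}

This gives \eqref{eq:ours}. Taking $\ell=\lceil(C/\alpha)^{2/(\ks-2)}\rceil$ with $p$ a large multiple of $\log d$, then $\ell=\lceil d^\beta\rceil$, and then $\ell=d$, we obtain three regimes.

\begin{corollary}\label{cor:regimes}
Let $\ks\ge3$ and let $d$ be large. The index space can be estimated with error $O(\sqrt{d/n})$:
\begin{enumerate}
\item[(i)] from $n=\lceil\alpha d^{\ks/2}\rceil$ samples in polynomial time, with probability at least $1-d^{-b}$, for any fixed $\alpha,b>0$ (the degree of the polynomial depends on $\alpha$, $b$ and $\sP$);
\item[(ii)] from $n=O(d^{1+(1-\beta)(\ks/2-1)})$ samples in time $\exp(O(d^\beta\log d))$, with probability at least $1-\exp(-d^\beta)$, for any fixed $0<\beta<1$;
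\item[(iii)] from $n\ge Cd$ samples in time $n\,e^{O(d)}$, with probability at least $1-Ce^{-d}$.
\end{enumerate}
\end{corollary}

\subsection{The Failure Probability}

In polynomial time, Theorem~\ref{thm:main} fails with inverse polynomial probability, whereas \cite{DLB25} obtain $\exp(-d^c)$. In their range of sample sizes this can be kept together with the improved accuracy, by using their matrix to supply the tuples.

\begin{proposition}\label{prop:conf}
There is a polynomial-time variant of Algorithm~\ref{alg:main} that, for $n\ge Cd^{1\vee\ks/2}$, achieves $\mathsf d(\hat U,U^\star)\le C\sqrt{d/n}$ with probability at least $1-C\exp(-d^c)$. Here $C=C(\sP,\kb)$, and $c>0$ does not depend on $d$.
\end{proposition}

The results of this section are proved in Appendix~\ref{app:upper}.

\section{Case Studies}\label{sec:cases}

\subsection{Gaussian Parity}

Let $Y=\mathrm{sign}(Z_1\cdots Z_r)$, flipped independently with a fixed probability below $1/2$. The algorithms of \cite{DLB25,LM26} use order $d^{r/2}$ samples for this model.

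\begin{corollary}\label{cor:parity}
For $r\ge2$ and $1\le\ell\le d$, the index space of Gaussian parity can be estimated to accuracy $\epsilon$, with probability $1-o(1)$, from $O(d^{r/2}/\ell^{\,r/2-1}+d/\epsilon^2)$ samples in time $n(ed/\ell)^{O(\ell)}$.
\end{corollary}

For instance, $4$-parity can be learned from $O(d^2/\ell)$ samples in time $d^{O(\ell)}$.

\subsection{Spiked Tensors with Dependent Noise}

Theorem~\ref{thm:one} makes no use of Gaussian inputs. It therefore extends the log-free trade-off for tensor PCA, in its multi-sample form, to noise with dependent entries and only two moments.

\begin{corollary}\label{cor:tpca}
Let $k\ge2$, let $u\in\R^d$ be a unit vector, and let $\xi$ have mean $u^{\otimes k}$ and $\Cov\xi\preceq I$. Assume \eqref{eq:params}. From $n\ge C_kN_k$ copies of $\xi$ one can compute, in time $n\,e^{O_k(p)}$, a vector $\hat u$ such that $\min_\pm\|\hat u\pm u\|\le C_k\sqrt{d/n}$ with probability at least $1-C_ke^{-p}$.
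\end{corollary}

\section{Conclusions}

For $\ks\ge3$, the sample size $d^{\ks/2}$ is one end of the curve $d(d/\ell)^{\ks/2-1}$. Every point of this curve can be reached without knowing the link function, and with error $O(\sqrt{d/n})$.

Some questions remain. The constant $C(\sP,\kb)$ comes from a compactness argument and is not explicit. We have not optimized the constant in the exponent of the running time. Finally, we do not know whether failure probability $\exp(-d^c)$ is attainable in polynomial time when $n=\alpha d^{\ks/2}$ and $\alpha$ is small.

\appendix

\section{Proofs of Section \ref{sec:leap}}\label{app:leap}

We will use the following form of Bessel's inequality. If $\Xi$ is a random tensor with $\E\langle\Xi,B\rangle^2\le\|B\|^2$ for all $B$, then every scalar random variable $f$ satisfies
\begin{equation}\label{eq:bessel}
\|\E[f\,\Xi]\|^2=\sup_{\|B\|=1}\big(\E[f\langle\Xi,B\rangle]\big)^2\le\E f^2 .
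\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $i$ be the largest index with $S_i\subseteq S$, and let $k=k(S_i)\le\ks$. Since $S_{i+1}\not\subseteq S$, the tensor $\zeta_{k,S_i}$ does not lie almost surely in $(S\cap S_i^\perp)^{\otimes k}$. Take orthonormal coordinates $Z'$ on $S\cap S_i^\perp$ and $Z''$ on $S^\perp$. In these coordinates, the entries of the Hermite tensor are nonzero multiples of products $H_\alpha(Z')H_\beta(Z'')$ of Hermite polynomials with $|\alpha|+|\beta|=k$. Hence, for some entry with $|\beta|\ge1$,
\[
0\ne\E[H_\alpha(Z')H_\beta(Z'')\mid Y,Z_{S_i}]=\E\big[H_\alpha(Z')\,\E[H_\beta(Z'')\mid Y,Z_S]\ \big|\ Y,Z_{S_i}\big].
\]
So $\zeta_{|\beta|,S}\ne0$, and $k(S)\le|\beta|\le\ks$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
By \eqref{eq:hermite} and $|g|\le1$, we have $\E\langle\xi_{V,k,g},B\rangle^2\le\|B\|^2$. This gives the covariance bound and $\|T_{V,k,g}\|\le1$. Symmetry is clear.

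Let $R=U^\star+\spn V$. The vector $\Pi_{R^\perp}X$ is independent of $(Y,\Pi_RX)$, so \eqref{eq:hermite} shows that $H_V:=\E[g(Y,V^\top X)\h_k(X)]$ lies in $R^{\otimes k}$. Since $(I-VV^\top)R=(I-VV^\top)U^\star$, admissibility follows.

By \eqref{eq:bessel} and the Lipschitz property of $g$, we have $\|H_V\|\le1$ and $\|H_V-H_{V'}\|^2\le\E\|(V-V')^\top X\|^2=\|V-V'\|^2$. The operators $(I-VV^\top)^{\otimes k}$ and $(I-V'V'^\top)^{\otimes k}$ differ by at most $2k\|V-V'\|$ in operator norm. Adding the two contributions gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
Write $V=W^\star Q$ with $Q\in\mathcal S(s,r)$, and let $S=\spn Q$. By \eqref{eq:hermite},
\[
\|T_{V,k,g}\|=\big\|\E[g(Y,Q^\top Z)\,\zeta_{k,S}]\big\|.
\]
The right side does not depend on $d$ or $W^\star$, and it is continuous in $Q$ by Lemma~\ref{lem:moment}.

Fix $Q$ and take $k=k(S)$, which is at most $\ks$ by Lemma~\ref{lem:max}. The finite tensor-valued measure with density $\zeta_{k,S}$ with respect to the law of $(Y,Q^\top Z)$ is nonzero. Its Fourier transform is continuous and not identically zero, so it is nonzero at a rational frequency. Thus some $g_{s,j}$ makes the right side positive at $Q$, and bounded away from zero near $Q$. Finitely many such neighborhoods cover the compact sets $\mathcal S(s,r)$, $0\le s<r$.
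\end{proof}

\section{Proofs of Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $k=\ks$ and $\zeta_j=\zeta_{j,S}$, with $\zeta_0=1$. Expand
\[
f=\sum_{|\mathbf k|\le D}\Big\langle c_{\mathbf k}(\bar y_1,\dots,\bar y_n),\ \bigotimes_i\h_{k_i}(\bar x_i)\Big\rangle,
\]
where $\mathbf k=(k_1,\dots,k_n)$ and $c_{\mathbf k}$ is symmetric within each group of slots. The labels are independent of $W$ and have the same law under both hypotheses. Therefore
\[
\E_0f^2=\sum_{\mathbf k}\E\|c_{\mathbf k}\|^2,\qquad
\E_1f=\sum_{\mathbf k}\E\Big\langle c_{\mathbf k},\ \E_W\bigotimes_iW^{\otimes k_i}\zeta_{k_i}(\bar y_i)\Big\rangle.
\]
Let $W'$ be an independent copy of $W$, and let $M=W^\top W'$. By Cauchy--Schwarz,
\[
\mathrm{Adv}_D^2\le\sum_{|\mathbf k|\le D}\E_M\prod_i\E_{\bar y}\langle\zeta_{k_i},M^{\otimes k_i}\zeta_{k_i}\rangle .
\]
The term $\mathbf k=0$ equals $1$. Any term with $0<k_i<k$ for some $i$ vanishes. Since $\E\|\zeta_j\|^2\le r^j$, each other term with $|\mathbf k|=t$ is at most $r^t\,\E\|M\|^t$.

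An entry of $M$ has the law of $G_1/\|G\|$ with $G\sim\gamma_{d'}$, and this ratio is independent of $\|G\|$. For $t\ge2$, its $t$-th absolute moment is thus $\E|G_1|^t/\E\|G\|^t\le(t/d')^{t/2}$. Minkowski's inequality and $d'\ge d/2$ give $\E\|M\|^t\le(r\sqrt{2t/d})^t$.

A surviving $\mathbf k$ with $|\mathbf k|=t$ has $j\le t/k$ nonzero entries. Since $\binom nj\le(n/t)^jt^j/j!\le(n/t)^je^t$, the number of such $\mathbf k$ is at most
\[
\sum_{1\le j\le t/k}\binom nj\binom{t-1}{j-1}\le(2e)^t\max(1,n/t)^{t/k}.
\]
For $t\le D$, the hypotheses give $t/d\le\delta$ and $(n/t)(t/d)^{k/2}\le\delta$. Hence $\sqrt{t/d}\,\max(1,n/t)^{1/k}\le\delta^{1/k}$. Using $2e\sqrt2\le8$, we conclude that
\[
\mathrm{Adv}_D^2\le1+\sum_{t\ge k}(8r^2\delta^{1/k})^t\le1+2(8r^2)^k\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fano}]
Let $\varphi$ be the standard Gaussian density. Let $b\ge0$ be a nonzero smooth function of compact support, scaled so that $f=b^{(k)}/\varphi$ satisfies $|f|\le1/2$. Take $Y\in\{\pm1\}$ with $\E[Y\mid Z]=f(Z)$. Integration by parts shows that $\E[f(Z)\h_j(Z)]$ vanishes for $j<k$ and not for $j=k$. So $\ks=k$.

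Since $f$ is Lipschitz and $|f|\le1/2$, the Kullback--Leibler divergence between single samples with directions $w$ and $w'$ is $O(\|w-w'\|^2)$. Put $\rho=7\epsilon\le1/2$. Consider the directions $w=\sqrt{1-\rho^2}\,e_1+\rho u$, where $u$ ranges over a $\frac12$-separated set of $e^{\Omega(d)}$ unit vectors orthogonal to $e_1$. Their spans are at mutual distance at least $\rho/(2\sqrt2)>2\epsilon$. The divergences between the laws of $n$ samples are $O(n\epsilon^2)$. Fano's inequality gives $n\epsilon^2=\Omega(d)$.
\end{proof}

\section{Proofs of Section \ref{sec:upper}}\label{app:upper}

\subsection{The Leave-One-Out Bound}

We start with an inequality for ordinary matrices. The exchange in its cross terms is a discrete counterpart of the one in the variance formula for Skorokhod integrals.

\begin{lemma}\label{lem:loo}
Let $\omega_1,\dots,\omega_t$ be independent. Let $\Xi_j=\Xi_j(\omega_j)$ be centered $d\times b$ matrices with $\Cov\Xi_j\preceq I$. Let $u_j$ be square-integrable $b\times b'$ matrices that are functions of $(\omega_i)_{i\ne j}$. Then
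\[
\E\Big\|\sum_j\Xi_ju_j\Big\|^2\le(d+t-1)\sum_j\E\|u_j\|^2.
\]
\end{lemma}

\begin{proof}
Each of the $d$ rows of $\Xi_j$ is centered, has covariance $\preceq I$, and is independent of $u_j$. Hence $\E\|\Xi_ju_j\|^2\le d\,\E\|u_j\|^2$.

For $i\ne j$, condition on all variables except $\omega_i$ and $\omega_j$. Then $(\Xi_j,u_i)$ is a function of $\omega_j$ alone, and $(\Xi_i,u_j)$ is a function of $\omega_i$ alone. Writing $u_{i,\beta}$ for the rows of $u_i$, we get
\[
\E\langle\Xi_iu_i,\Xi_ju_j\rangle=\sum_{a,\beta,\gamma}\E\big[\Xi_{i,a\beta}\,\Xi_{j,a\gamma}\langle u_{i,\beta},u_{j,\gamma}\rangle\big]
=\sum_{a,\beta,\gamma}\big\langle\E[\Xi_{j,a\gamma}u_{i,\beta}],\ \E[\Xi_{i,a\beta}u_{j,\gamma}]\big\rangle .
\]
Applying \eqref{eq:bessel} to each entry of $u_i$ gives $\sum_{a,\beta,\gamma}\|\E[\Xi_{j,a\gamma}u_{i,\beta}]\|^2\le\E\|u_i\|^2$. The same holds with $i$ and $j$ exchanged. The cross term is therefore at most $\frac12(\E\|u_i\|^2+\E\|u_j\|^2)$. Remove the conditioning and sum over ordered pairs.
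\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $f\in\Sym^\nu$. A uniform permutation of $\nu+1$ slots fixes the first with probability $1/(\nu+1)$, so
\[
\|\Sym(e_a\otimes f)\|^2=\langle e_a\otimes f,\Sym(e_a\otimes f)\rangle=\frac{\|f\|^2+\nu\|f[e_a]\|^2}{\nu+1}.
\]
The sum over $a\in[d]$ is $\frac{d+\nu}{\nu+1}\|f\|^2$, which is at most $\Delta\|f\|^2$ if $\nu\ge\ell-1$. Write $e_b=e_{b_1}\otimes\dots\otimes e_{b_h}$ for $b\in[d]^h$. Iterating the bound gives
\begin{equation}\label{eq:create}
\sum_{b\in[d]^h}\|\Sym(e_b\otimes f)\|^2\le\Delta^h\|f\|^2\qquad(f\in\Sym^{\ell-1},\ h\ge0).
\end{equation}

To prove the lemma, we may take $\sigma=1$ and assume that $\Phi_j$ (or $\Phi_j'$) is a single column $f_j$. Put $h=k-q-1$ for the first inequality and $h=q-1$ for the second. After a fixed permutation of the slots of $\Xi_j$, the $j$-th summand is in both cases
\[
\Pi\sum_{a\in[d]}\ \sum_{b\in[d]^h}\ \sum_{c\in[d]^{k-1-h}}(\Xi_j)_{abc}\ e_a\otimes e_b\otimes f_j[e_c].
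\]
Here $f_j[e_c]\in\Sym^{\ell-1}$ is the contraction of the leading $k-1-h$ slots, and $\Pi$ is $\Pi_{F'}$ or $\Pi_F$, respectively. In each case the range of $\Pi$ is contained in $\R^d\otimes\Sym^{h+\ell-1}$. Replacing $\Pi$ by $I_d\otimes\Sym$ can therefore only increase the norm of the sum over $j$.

After this replacement the summand is $\Xi_ju_j$, where $\Xi_j$ is viewed as a matrix with rows $a$ and columns $(b,c)$, and $u_j$ has rows $\Sym(e_b\otimes f_j[e_c])$. By \eqref{eq:create},
\[
\|u_j\|^2\le\Delta^h\sum_c\|f_j[e_c]\|^2=\Delta^h\|f_j\|^2.
\]
Lemma~\ref{lem:loo} and $d+t-1\le3d$ finish the proof.
\end{proof}

\subsection{A Single Contraction}

In this subsection $\xi$ is $r$-admissible of order $k\ge2$, with mean $T\in U^{\otimes k}$, $T\ne0$, and $n\ge2p$. We write
\[
K=\cK(T),\qquad\mu=\|K\|_\op,\qquad\Xi_j=B_j-T,\qquad\eta=e^{-k-15}.
\]
The $\Xi_j$ are independent and centered, with $\Cov\Xi_j\preceq\sigma^2I$ for $\sigma^2=2/m\le8p/n$.

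Banach's theorem \cite{Ban38} states that, for symmetric $T$, the maximum of $|\langle T,u_1\otimes\dots\otimes u_k\rangle|$ over unit vectors is attained with all $u_i$ equal. In an orthonormal basis of $U$, the tensor $T$ has at most $r^k$ entries. So \eqref{eq:power} gives
\begin{equation}\label{eq:mu}
\mu\ge r^{-k/2}\|T\|.
\end{equation}
Also $\dim\Sym^\ell=\binom{d+\ell-1}{\ell}\le(e\Delta)^\ell$, and each further slot multiplies the dimension by at most $\Delta$. Since $\ell+q-1\le q\ell$ and $e\Delta\le(ed/\ell)^2$,
\begin{equation}\label{eq:dim}
\dim F\le(e\Delta)^{q\ell}\le e^{kp}.
\end{equation}

\begin{lemma}[The product is not small]\label{lem:anti}
$\PP\big(|\tr\Psi_{[2p]}|\le e^{-10p}\mu^{2p}\big)\le e^{-p}$.
\end{lemma}

\begin{proof}
The trace is a multilinear function of $(B_1,\dots,B_{2p})$. Let $f_t$ be its value at $(B_1,\dots,B_t,T,\dots,T)$. Then $f_{2p}=\tr\Psi_{[2p]}$ and $f_0=\tr(K^\top K)^p\ge\mu^{2p}$. Moreover $f_t=f_{t-1}+\langle R_t,\Xi_t\rangle$, where $R_t$ depends only on $B_1,\dots,B_{t-1}$.

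Condition on these blocks and suppose $f_{t-1}\ne0$. Put $\varsigma=\|R_t\|/(\sqrt m\,|f_{t-1}|)$, which is positive because $f_{t-1}=\langle R_t,T\rangle$. By \eqref{eq:blocks},
\[
f_t/f_{t-1}=1+\chi+\varsigma G,
\]
where $\chi$ is centered with variance at most $\varsigma^2$ and $G$ is an independent standard Gaussian. For $0<x\le1/2$, the bound on the Gaussian density and Chebyshev's inequality give
\[
\PP(|1+\chi+\varsigma G|\le x)\le\min(x/\varsigma,\ 8\varsigma^2)\le\big((x/\varsigma)^2\cdot8\varsigma^2\big)^{1/3}=2x^{2/3}.
\]
For $x>1/2$ the final bound is trivial. In particular $f_t\ne0$ almost surely, and
\[
\E\big[|f_t/f_{t-1}|^{-1/2}\ \big|\ B_1,\dots,B_{t-1}\big]\le1+\int_1^\infty2u^{-4/3}\,du=7.
\]
Hence $\E|f_{2p}/f_0|^{-1/2}\le49^p$. By Markov's inequality, $\PP(|f_{2p}/f_0|\le e^{-10p})\le(49e^{-5})^p\le e^{-p}$.
\end{proof}

Call a matrix $\Phi$ with columns in $F$ \emph{aligned} if $\|K\Phi\|>\eta\mu\|\Phi\|$.

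\begin{lemma}[Some iterate is aligned]\label{lem:stop}
Suppose $n\ge12\,r\,d\,\Delta^{k/2-1}/(\eta\mu)^2$. With probability at least $1-2e^{-p}$, there is a set $A$ of even size for which $\Psi_A$ is aligned.
\end{lemma}

\begin{proof}
Define $\tPsi_A$ by the recursion \eqref{eq:rec} with one change: whenever the matrix produced at a set of even size (including $\emptyset$) is aligned, replace it by $0$. Then $\tPsi_A$ is a function of $(B_j)_{j\in A}$, and
\begin{equation}\label{eq:quiet}
\|K\tPsi_A\|\le\eta\mu\|\tPsi_A\|\qquad\text{whenever $|A|$ is even.}
\end{equation}
If no $\Psi_A$ with $|A|$ even is aligned, then $\tPsi_A=\Psi_A$ for all $A$, by induction on $|A|$.

Write $\|\Phi\|_2=(\E\|\Phi\|^2)^{1/2}$ and $a_t=\max_{|A|=t}\|\tPsi_A\|_2$. Let $\kappa_+=3\sigma^2d\Delta^{k-q-1}$ and $\kappa_-=3\sigma^2d\Delta^{q-1}$ be the factors in Lemma~\ref{lem:noise}, which applies because $2p\le2d$. The assumption on $n$ gives
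\begin{equation}\label{eq:kappa}
r\kappa_-\le r\sqrt{\kappa_+\kappa_-}=3r\sigma^2d\Delta^{k/2-1}\le2p\,\eta^2\mu^2.
\end{equation}
Fix an even $t\le2p-2$.

\emph{Odd step.} For $|A|=t+1$,
\[
\tPsi_A=\frac1{t+1}\sum_{j\in A}K\tPsi_{A\setminus j}+E_A,\qquad E_A=\frac1{t+1}\sum_{j\in A}\cK(\Xi_j)\tPsi_{A\setminus j}.
\]
By \eqref{eq:quiet}, the first term has $\|\cdot\|_2$-norm at most $\eta\mu a_t$. By Lemma~\ref{lem:noise}, $\|E_A\|_2\le\sqrt{\kappa_+/(t+1)}\,a_t$. We claim also that
\begin{equation}\label{eq:mixed}
\|K^\top E_A\|_2\le\mu\sqrt{r\kappa_-/(t+1)}\ a_t.
\end{equation}
For even $k$ this is immediate, since $\kappa_+=\kappa_-$. For odd $k$, take an orthonormal basis $(u_i)$ of $\R^d$ that begins with a basis of $U$. For every $B$ we have $\cK(B)f=\sum_iu_i\otimes\cK(B[u_i])f$, where $B[u_i]$ has even order $2q$. Since $T[u_i]=0$ for $i>\dim U$, the range of $K$ lies in $U\otimes F$. Therefore
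\[
\|K^\top E_A\|^2\le\mu^2\sum_{i\le\dim U}\Big\|\frac1{t+1}\sum_{j\in A}\cK(\Xi_j[u_i])\tPsi_{A\setminus j}\Big\|^2.
\]
Lemma~\ref{lem:noise} at order $2q$ bounds the expectation of each squared norm on the right by $\kappa_-a_t^2/(t+1)$. This proves \eqref{eq:mixed}. Altogether, for $|A|=t+1$,
\[
\|\tPsi_A\|_2\le\Big(\eta\mu+\sqrt{\tfrac{\kappa_+}{t+1}}\Big)a_t,\qquad
\|K^\top\tPsi_A\|_2\le\mu\Big(\eta\mu+\sqrt{\tfrac{r\kappa_-}{t+1}}\Big)a_t .
\]

\emph{Even step.} For $|A|=t+2$, the matrix $\tPsi_A$ is either $0$ or
\[
\frac1{t+2}\sum_{j\in A}K^\top\tPsi_{A\setminus j}+\frac1{t+2}\sum_{j\in A}\cK(\Xi_j)^\top\tPsi_{A\setminus j}.
\]
Use the triangle inequality on the first sum and Lemma~\ref{lem:noise} on the second. With $\theta=2p/(t+1)\ge1$, the bound \eqref{eq:kappa} yields
\begin{align*}
a_{t+2}&\le\Big[\mu\Big(\eta\mu+\sqrt{\tfrac{r\kappa_-}{t+1}}\Big)+\sqrt{\tfrac{\kappa_-}{t+1}}\Big(\eta\mu+\sqrt{\tfrac{\kappa_+}{t+1}}\Big)\Big]a_t\\
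&\le\mu^2\big(\eta+\eta\sqrt\theta+\eta^2\sqrt\theta+\eta^2\theta\big)a_t\ \le\ 4\eta\theta\mu^2a_t .
\end{align*}

\emph{Conclusion.} The product of the values of $\theta$ over $t=0,2,\dots,2p-2$ is at most $(2p)^p/p!\le(2e)^p$. We have $a_0\le\sqrt{\dim F}$ and $|\tr\Phi|\le\sqrt{\dim F}\,\|\Phi\|$. So by \eqref{eq:dim},
\[
\E|\tr\tPsi_{[2p]}|\le e^{kp}(8e\eta)^p\mu^{2p}\le e^{-11p}\mu^{2p}.
\]
Thus $|\tr\tPsi_{[2p]}|\le e^{-10p}\mu^{2p}$ with probability at least $1-e^{-p}$. Together with Lemma~\ref{lem:anti}, this shows that $\tPsi_{[2p]}\ne\Psi_{[2p]}$ with probability at least $1-2e^{-p}$. On that event, some $\Psi_A$ with $|A|$ even is aligned.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
If $\Psi_A$ is aligned, then every orthonormal eigenbasis of $M_AM_A^\top$ contains a vector $v$ with $\|T[v]\|\ge\eta^2\mu^2/(4\sqrt r\,\|T\|)$.
\end{lemma}

\begin{proof}
Rescale $\Psi=\Psi_A$ to have norm $1$. Let $(\rho_a,v_a)$ be the eigenpairs, so that $\sum_a\rho_a=1$. Expanding the leading slot gives $\Psi=\sum_av_a\otimes\Psi^a$, where the $\Psi^a$ are pairwise orthogonal and $\|\Psi^a\|^2=\rho_a$. Let $\bar K=\Mat(T)\otimes I_d^{\otimes(\ell-1)}$. Since $q\ge1$ and $T$ is symmetric,
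\[
\|\bar K(v_a\otimes\Psi^a)\|\le\|T[v_a]\|\sqrt{\rho_a}.
\]
For $\tau>0$, let $\Psi'=\sum_{\rho_a\le\tau}v_a\otimes\Psi^a$. The operator $\bar K$ sees only the projection of the leading slot onto $U$, so
\[
\|\bar K\Psi'\|^2\le\|T\|^2\sum_{\rho_a\le\tau}\rho_a\|\Pi_Uv_a\|^2\le\|T\|^2\,r\tau.
\]
Finally, $\sum_{\rho_a>\tau}\sqrt{\rho_a}\le\tau^{-1/2}$. Hence
\[
\eta\mu<\|K\Psi\|\le\|\bar K\Psi\|\le\|T\|\sqrt{r\tau}+\tau^{-1/2}\max_a\|T[v_a]\|.
\]
Choose $\sqrt\tau=\eta\mu/(2\sqrt r\,\|T\|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $C_1=12\cdot2^{k/2}r^{k+1}\eta^{-2}$ and $c_1=\eta^2r^{-k-1/2}/4$. Then $n\ge2d\ge2p$, and \eqref{eq:mu} shows that the hypothesis of Lemma~\ref{lem:stop} holds. Lemmas~\ref{lem:stop} and~\ref{lem:round}, with \eqref{eq:mu} again, give the required vector. There are at most $4^p$ sets $A$, each contributing $d$ vectors.

For the running time, store symmetric tensors in the orthonormal basis $(f_\alpha)$ of symmetrized monomials. In this basis $f_\alpha[e_a]=\sqrt{\alpha_a/|\alpha|}\,f_{\alpha-e_a}$. The matrices we need are given by
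\[
\langle f',\cK(B)f\rangle=\sum_{b\in[d]^{k-q},\,c\in[d]^q}B_{bc}\langle f'[e_b],f[e_c]\rangle,\qquad
(M_AM_A^\top)_{aa'}=\sum_{\psi}\langle\psi[e_a],\psi[e_{a'}]\rangle,
\]
where $\psi$ runs over the columns of $\Psi_A$. The total cost is $O(nd^k)+4^p(d^k\dim F)^{O(1)}$. By \eqref{eq:dim} and $d\le e^p$, this is $n\,e^{O(kp)}$.
\end{proof}

\subsection{The Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Running time.} A round has at most $\kb(4^pd)^\kb\le e^{4\kb p}$ candidates. Each requires at most $\kb$ subroutine calls, of cost $n\,e^{O_\kb(p)}$ each. The columns of $V$ remain orthonormal, so there are at most $d+1$ rounds. This gives the stated time.

\emph{Setup.} Since $p\le d$, by taking $C\ge e^{J_0}$ we may assume $d\ge J_0$. Put $\delta=\sqrt{d/n}\le C^{-1/2}$. The constants $b_s,b_s',b'',\lambda_1$ below depend only on $(\sP,\kb)$. We choose $C$ last, so $\delta$ is as small as we need in terms of them. For $s\le r$ and large $C$, we have $n_s\ge n/(2^{r+2}\kb)\ge5C_0\kb d$.

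We show by induction on $s\le r$ that, outside an event of probability $O(e^{-p})$, round $s$ is reached and starts with a frame $V$ such that
\begin{equation}\label{eq:inv}
\|V-V^\circ\|\le b_s\delta\quad\text{for some $V^\circ\in\mathcal S(s,d)$ with columns in $U^\star$.}
\end{equation}
This is trivial for $s=0$. Assume it for $s$, and condition on the earlier rounds.

\emph{Every candidate is accurate.} A candidate $\hat w$ is indexed by a triple $(k,g,\mathbf v)$. Put $w=T_{V,k,g}[\mathbf v]$ and $w^\circ=T_{V^\circ,k,g}[\mathbf v]$. By Lemma~\ref{lem:moment},
\[
w\perp\spn V,\qquad w^\circ\in U^\star\cap(\spn V^\circ)^\perp,\qquad\|w-w^\circ\|\le(2\kb+1)b_s\delta.
\]
The tuples are independent of $\mathcal D_\kb$, and the projection $I-VV^\top$ cannot increase the distance to $w$. Apply Fact~\ref{fact:mean} with a union bound. Outside an event of probability $e^{4\kb p-5\kb d}\le e^{-d}$, all candidates satisfy
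\begin{equation}\label{eq:acc}
\|\hat w-w\|\le b''\delta,\qquad\|\hat w-w^\circ\|\le b_s'\delta,
\end{equation}
where $b''=C_0\kb\sqrt{5\cdot2^{r+2}}$ and $b_s'=b''+(2\kb+1)b_s$.

\emph{If $s<r$, some candidate is long.} Apply Proposition~\ref{prop:signal} to $V^\circ$, and then Lemma~\ref{lem:moment}. For small $\delta$, the round includes a pair $(k,g)$ with $k\le\ks$ and $\|T_{V,k,g}\|\ge\lambda_0/2$. Let $c\in(0,1]$ be a lower bound on $c_1(k',r)$ for $2\le k'\le\kb$, and put $\lambda_1=c^\kb\lambda_0/2$.

Let $1\le i\le k-1$. Suppose that after $i-1$ steps the list for $(k,g)$ contains a tuple $\mathbf v$ with $\|T_{V,k,g}[\mathbf v]\|\ge c^{i-1}\lambda_0/2$. Condition on those steps and fix one such tuple. The tensor $\xi_{V,k,g}[\mathbf v]$ is $r$-admissible of order $k'=k-i+1\in[2,\ks]$, and $\mathcal D_i$ supplies independent copies of it. Since $N_{k'}\le N_\ks$, for large $C$ we have $n_s\ge C_1(k',r)N_{k'}/\lambda_1^2$. By Theorem~\ref{thm:one}, with probability at least $1-2e^{-p}$ some extension of $\mathbf v$ has a contraction of norm at least $c^i\lambda_0/2$. After $k-1$ steps, outside an event of probability $2\kb e^{-p}$, some candidate has $\|w\|\ge\lambda_1$.

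By \eqref{eq:acc}, for small $\delta$ the longest candidate then has $\|\hat w\|\ge\lambda_1/2>\sqrt\delta$, so it is appended to $V$. Its vector $w^\circ$ is nonzero, and
\[
\Big\|\frac{\hat w}{\|\hat w\|}-\frac{w^\circ}{\|w^\circ\|}\Big\|\le\frac{2\|\hat w-w^\circ\|}{\|\hat w\|}\le\frac{4b'_s}{\lambda_1}\,\delta.
\]
Appending $w^\circ/\|w^\circ\|$ to $V^\circ$ proves \eqref{eq:inv} for $s+1$, with $b_{s+1}=b_s+4b_s'/\lambda_1$.

\emph{If $s=r$, the algorithm stops.} Now $\spn V^\circ=U^\star$, so every $w^\circ$ is zero. By \eqref{eq:acc}, every candidate has norm at most $b_r'\delta\le\sqrt\delta$. The algorithm returns $\hat U=\spn V$, which has dimension $r$ and satisfies $\mathsf d(\hat U,U^\star)\le2b_r\delta$. The total failure probability is at most $(r+1)(2\kb+1)e^{-p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
We use \cite[Theorem 2]{DLB25}, which states the following. Take a Gaussian multi-index model of index at most $r$ and a positive semidefinite kernel $\mathsf k$ with $\mathsf k(y,y)\le1$. Let $\phi(x)$ be the $d\times d^{k-1}$ unfolding of $\h_k(x)$, and let
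\[
U_n=\frac1{n(n-1)}\sum_{i\ne j}\mathsf k(y_i,y_j)\,\phi(x_i)\phi(x_j)^\top.
\]
If $n\gtrsim_kd^{k/2}/\epsilon_0+dr^k/\epsilon_0^2$, then $\|U_n-\E U_n\|_\op\le\epsilon_0$ with probability at least $1-\exp(-d^c)$.

For each $(k,g)$ with $k\ge2$ in Algorithm~\ref{alg:main}, form $U_n$ from $\mathcal D_1$, with input $(I-VV^\top)X$, label $g(Y,V^\top X)\in[-1,1]$, and kernel $\mathsf k(y,y')=yy'$. This is a model of index at most $r$ in dimension $d-s$. Its mean is $\E U_n=MM^\top$, where $M$ is the $d\times d^{k-1}$ unfolding of $T=T_{V,k,g}$. Instead of calling Algorithm~\ref{alg:one}, let $\mathcal L$ consist of all $(k-1)$-tuples from an eigenbasis of $U_n$. This takes polynomial time.

In the preceding proof, only the existence of a long candidate needs a new argument. Take the pair with $k\le\ks$ and $\|T\|\ge\lambda_0/2$. If $k=1$ there is nothing to prove. Otherwise choose a constant $\epsilon_0$ with $\kb\sqrt{2r\epsilon_0}\le\lambda_0/4$, and suppose $\|U_n-MM^\top\|_\op\le\epsilon_0$. Let $\Pi$ project onto the eigenvectors of $U_n$ with eigenvalue above $\epsilon_0$. By Weyl's inequality there are at most $r$ of them. Also $\|(I-\Pi)M\|_\op^2\le2\epsilon_0$, and $M$ has rank at most $r$. By symmetry of $T$,
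\[
\|T-\Pi^{\otimes k}T\|\le k\sqrt{2r\epsilon_0}\le\lambda_0/4.
\]
So some tuple of eigenvectors has $\|T[\mathbf v]\|\ge r^{-\kb/2}\lambda_0/4$, and we take this number as $\lambda_1$. Each of the $r+1$ rounds now fails with probability at most $e^{-d}+\exp(-(d-r)^c)$.
\end{proof}

\section{Proofs of Section \ref{sec:cases}}

\begin{proof}[Proof of Corollary~\ref{cor:parity}]
The label is a uniform sign, so $\zeta_{k,\{0\}}=Y\,\E[Y\h_k(Z)]$ for $k\ge1$. The coefficient $\E[YH_\beta(Z)]$ vanishes unless every $\beta_i$ is odd, and it is nonzero for $\beta=(1,\dots,1)$. Thus $k(\{0\})=r$, and $\zeta_{r,\{0\}}$ is a nonzero multiple of $Y\Sym(e_1\otimes\dots\otimes e_r)$. Hence $S_1=\R^r$ and $\ks=r$, as computed in \cite{DLB25} for the noiseless case. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tpca}]
The tensor $\xi$ is $1$-admissible. Run round $0$ of Algorithm~\ref{alg:main} with $\kb=k$ and with $\xi$ as the only tensor. Every vector $w=u^{\otimes k}[\mathbf v]$ is a multiple of $u$. As in the proof of Theorem~\ref{thm:main}, with probability $1-O_k(e^{-p})$ one of these vectors has norm bounded below in terms of $k$, and all of them are estimated to within $O_k(\sqrt{d/n})$. Let $\hat u$ be the longest candidate, normalized.
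\end{proof}

\end{document}
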